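# A MATRIX MULTIPLICATION BARRIER FOR DETERMINISTIC EIGENVALUE ESTIMATES OF THE GENERALIZED CROSS VALIDATION FUNCTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fast generalized cross-validation (GCV) needs an estimate of the trace of a matrix inverse. We ask whether a deterministic formula can replace random sampling in this step. We work in real arithmetic with branching, and $\omega$ denotes the exponent of matrix multiplication. We prove that a deterministic, orthogonally invariant algorithm using $o(m^\omega)$ operations on symmetric matrices of order $m$ with bounded spectrum determines nothing about the limiting eigenvalue distribution beyond its mean and variance. For designs with an intercept, $d$ highly correlated covariates and $2d$ observations, such algorithms need $\Omega(d^\omega)$ operations to estimate the GCV function within a factor $3/2$, or to minimize it within $10\%$, on a specified parameter range. Invariance can be dropped if order $d$ further factors are allowed and the eigenvalue clusters are sufficiently tight. In all these cases a randomized method needs only $\mathcal O(d^2)$ operations.

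**Key words.** Generalized cross-validation, Trace estimation, Moments, Border rank, Lower bounds.

**AMS subject classifications.** 15A18, 62J07, 65Y20, 68Q17.

## 1. Introduction.

Consider a linear regression model with response $\boldsymbol y\in\mathbb R^n$ and a design matrix $X\in\mathbb R^{n\times(d+1)}$ made of an intercept and $d$ covariates. When the covariates are strongly correlated, the coefficients are commonly found by solving

$$\min_{\boldsymbol\beta}\{\|\boldsymbol y-X\boldsymbol\beta\|^2+\lambda\|\boldsymbol\beta\|^2\}. \tag{1.1}$$

A standard choice of $\lambda$ is the minimizer of the GCV function [10],

$$V(\lambda)=\frac{\boldsymbol y^TB^{-2}\boldsymbol y}{(\operatorname{Tr}B^{-1})^2},\qquad B=XX^T+\lambda I_n. \tag{1.2}$$

The numerator can be approximated from the moments $\boldsymbol y^T(XX^T)^j\boldsymbol y$, by quadrature [12] or by extrapolation [17]. The denominator is usually estimated by random sampling [9, 11, 14].

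Koukouvinos, Jbilou, Mitrouli and Turek [15] avoid the sampling. For highly correlated covariates they propose a closed formula of quadratic cost, built from three moments and the eigenvalue structure of $X^TX$. Like $V$ itself, their formula is unchanged by orthogonal transformations of the data, when the variances in it are read from $X^TX$. The bounds of Bai and Golub [1] for $\operatorname{Tr}A^{-1}$, which use $\operatorname{Tr}A$ and $\|A\|_F$, are also invariant. So are estimates from higher trace powers [19]. Can some estimate of this kind be both cheap and reliable?

We show that reliability costs as much as matrix multiplication. The main result, Theorem 3.1, concerns any function $F$ of the eigenvalues of a symmetric matrix with spectrum in $(a,b)$. Suppose that $F$ is computed deterministically from the entries with $s$ operations. Then, whenever $A_0$ and $A_1$ have the same trace and Frobenius norm, there is a matrix $A'$ with

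$$F(A')=F(A_0),\qquad \|A'-A_1\|_F^2\le C(b-a)^2s^{1/\omega}.$$

The algorithm may branch and use arbitrary real constants, and $F$ need not be continuous. We deduce lower bounds of order $d^\omega$ for invariant evaluation and minimization of $V$ on designs with the eigenvalue structure of [15]. A second result, Theorem 4.1, removes the invariance assumption for designs with many factors and sufficiently tight eigenvalue clusters. These bounds are unconditional, but $d^\omega$ is superquadratic only if $\omega>2$.

Many *exact* problems of linear algebra are known to be as hard as matrix multiplication [2, 4, 5]. We borrow from this literature the idea of bounding the rank of derivatives. The use of limits and border rank for decision problems comes from Lickteig [16] and Bürgisser [3].

For *approximate* problems, Demmel, Diament and Malajovich [6] relate guaranteed condition estimation to the verification of a matrix product, using ill-conditioned inputs. Musco et al. [18] reduce triangle detection to spectral sums computed with inverse polynomial accuracy. Dereziński, Epperly and Meyer [7] give lower bounds for spectral sums when the matrix is accessible only through products with vectors. To our knowledge, no earlier result gives a matrix multiplication barrier at fixed accuracy for well-conditioned matrices whose entries are available. Our method is to find the matrix multiplication tensor in the curvature of a family of matrices with fixed eigenvalues.

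Section 2 sets up the model of computation. Sections 3 and 4 prove the two general lower bounds, and Section 5 applies them to regression. Section 6 gives upper bounds, and Section 7 collects the conclusions.

We write $\mathbb S_m$ for the real symmetric matrices of order $m$, with $\langle A,A'\rangle=\operatorname{Tr}(AA')$ and Frobenius norm $\|\cdot\|_F$. Derivatives are denoted by $D$ and gradients by $\nabla$. A *Cayley chart* is a rational parametrization $x\mapsto U(x)$, $x\in[0,1]^p$, of a small neighbourhood in the orthogonal group, obtained from the Cayley transform.

## 2. Algorithms and their derivatives.

**Definition 2.1.** A *deterministic algorithm* is a finite computation tree over the reals. It may use arbitrary real constants, the operations $+,-,\times,/,\exp,\log$, and three-way sign tests. Its *cost* is the length of its longest path plus the number of input entries.

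Roots and real powers are thus available at constant cost. By doubling the cost, we may assume that the operand of every division and logarithm is tested first, and that the algorithm stops if the operation is undefined.

The *rank* of a trilinear form is the least number of products of three linear forms whose sum equals it. Bilinear maps are identified with trilinear forms. A limit of forms of rank at most $q$ has *border rank* at most $q$. Neither quantity increases under linear substitutions. Let $\underline R(r,k,r)$ be the border rank of the product of an $r\times k$ and a $k\times r$ matrix. We use Bini's inequality [4, Chapters 15 and 20],

$$\underline R(r,r,r)\ge r^\omega. \tag{2.3}$$

Fix a leaf of an algorithm of cost $s$ with input $M\in\mathbb S_m$. Along the path to this leaf, let $h_i$ be the tested quantities that are found to be zero. Let $g_j$ be the other tested quantities, with signs chosen to make them positive. Denote by $\Omega$ the open set on which the $g_j$ are successively defined and positive. All quantities on the path are analytic on $\Omega$, and the inputs reaching the leaf form the set

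$$S=\{M\in\Omega: h_i(M)=0\text{ for all }i\}.$$

For $t_1,t_2>0$, define the penalty function

$$G=t_1\sum_i h_i^2+t_2\sum_j \frac1{g_j}\qquad\text{on }\Omega. \tag{2.4}$$

**Lemma 2.2.** *The sum $\sum_j1/g_j$ tends to $+\infty$ at every boundary point of $\Omega$. At every point of $\Omega$, the form $D^3G$ has rank at most $C_0s$, where $C_0$ is an absolute constant.*

*Proof.* At a boundary point, the first $g_j$ that fails to be positive is defined and continuous. It therefore tends to zero, which proves the first claim.

The function $G$ is computed without branching in $\mathcal O(s)$ operations. By reverse differentiation [2, 13], so is $\nabla G$. For one operation $v=\varphi(u_1,u_2)$, we have

$$D^2v=\sum_i\varphi_i\,D^2u_i+\sum_{i,j}\varphi_{ij}\,Du_i\otimes Du_j .$$

The last sum is a bilinear form of rank at most two. By induction, the second derivatives of all entries of $\nabla G$ lie in the span of $\mathcal O(s)$ bilinear forms of rank one. $\square$

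Let $x\mapsto M(x)\in\Omega$ be of class $C^2$. Put $Y(x)=\nabla G(M(x))$ and $N=\nabla^2G(M(x))$. The chain rule gives

$$DY=N\,DM,\qquad D^2Y-N\,D^2M=D^2(\nabla G)[DM,DM]. \tag{2.5}$$

Since $N$ is self-adjoint,

$$\langle D^2Y[u,v],DM[w]\rangle-\langle D^2M[u,v],DY[w]\rangle=D^3G\big[DM[u],DM[v],DM[w]\big]. \tag{2.6}$$

By Lemma 2.2, the bilinear map in (2.5) and the form (2.6) have rank at most $C_0s$.

To pass to limits we need bounds on derivatives. Call a set or a function *definable* if it is described by a first-order formula over the reals involving polynomials and $\exp$. This structure is o-minimal [20], which has the following consequences [8].

- A point can be chosen definably from each nonempty member of a definable family of sets.
- A definable function on a cube is of class $C^2$ outside a closed null set.
- In a definable family of functions of one variable, each member is monotone and $C^1$ on a uniformly bounded number of intervals, which cover its domain up to finitely many points.

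**Lemma 2.3.** *Let $f_t:[0,1]^p\to\mathbb R^q$ be a definable family, and let $\eta>0$. There is a constant $C$ such that, for every $t$ and every $b>0$, the following holds for all $x$ outside a set of measure $\eta$. If $\|f_t(x)\|\le b$, then $f_t$ is $C^2$ near $x$, and its first and second derivatives at $x$ have norm at most $Cb$.*

*Proof.* Let $u$ belong to a definable family of real functions on the cube. Let $\nu$ bound the number of monotonicity intervals of $u$ on lines parallel to the axes. Then

$$\int_{\{|u|\le b\}}|\partial_iu|\le2\nu b .$$

Hence the set where $|u|\le b$ and $|\partial_iu|>C'b$ has measure at most $2\nu/C'$. Apply this to the components of $f_t$. Then apply it, with $C'b$ in place of $b$, to their first derivatives, extended by zero where they do not exist. A large $C'$ gives the claim. $\square$

## 3. Estimates that depend only on the eigenvalues.

Let $\mathcal D\subset\mathbb S_m$ consist of the matrices with spectrum in $(a,b)$. A function $F$ on $\mathcal D$ is *invariant* if $F(UAU^T)=F(A)$ for all orthogonal $U$. This is a condition on the output only. The intermediate steps of an algorithm for $F$ are unrestricted.

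**Theorem 3.1.** *There is an absolute constant $C$ with the following property. Let an invariant function $F:\mathcal D\to\mathbb R$ be computed by a deterministic algorithm of cost $s$. If $A_0,A_1\in\mathcal D$ have the same trace and the same Frobenius norm, then there is $A'\in\mathcal D$ such that*

$$F(A')=F(A_0),\qquad \|A'-A_1\|_F^2\le C(b-a)^2s^{1/\omega}. \tag{3.7}$$

*Proof.* By invariance, we may take $A_1=\operatorname{diag}(\nu_1,\dots,\nu_m)$ with $\nu_1\le\dots\le\nu_m$. Put

$$S^*=\{A\in\mathcal D: F(A)=F(A_0),\ \operatorname{Tr}A=\operatorname{Tr}A_0,\ \|A\|_F=\|A_0\|_F\}.$$

This set is nonempty and invariant. Since $s\ge m^2$, membership in it can be decided on $\mathcal D$ at cost $\mathcal O(s)$.

*Step 1: an extremal matrix.* The function $\phi(t)=1/(t-a)+1/(b-t)$ is strictly convex on $(a,b)$. For orthogonal $U$, let

$$\Psi_U(M)=\langle U\phi'(A_1)U^T,M\rangle-\operatorname{Tr}\phi(M).$$

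This function tends to $-\infty$ at the boundary of $\mathcal D$, uniformly in $U$. Its supremum $\Psi^*$ over $S^*$ does not depend on $U$, and it is attained on $\overline{S^*}\cap\mathcal D$. By von Neumann's trace inequality, a maximizer for $U=I$ can be taken in the form

$$\Lambda=\operatorname{diag}(\mu_1,\dots,\mu_m),\qquad\mu_1\le\dots\le\mu_m .$$

Put $z_i=\phi'(\nu_i)-\phi'(\mu_i)$ and $Y^*=\operatorname{diag}(z_1,\dots,z_m)$. We shall prove that most of the points $(\mu_i,z_i)$ lie on one line, and that this forces $\Lambda$ to be close to $A_1$.

*Step 2: following the orbit of $\Lambda$.* Every matrix $U\Lambda U^T$ lies in $\overline{S^*}$, and $S^*$ is a finite union of sets $S\cap\mathcal D$ associated with leaves. If finitely many closed sets cover the orthogonal group, one of them has an interior point. So there are one leaf and a Cayley chart such that

$$A(x):=U(x)\Lambda U(x)^T\in\overline{S\cap\mathcal D}\qquad\text{for all }x\in[0,1]^p .$$

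Let $G$ be the penalty function (2.4) of this leaf, and put

$$\Phi_x(M)=\Psi_{U(x)}(M)-\tfrac12\|M-A(x)\|_F^2 .$$

Fix $\varepsilon>0$. For each $x$, some $M\in S\cap\mathcal D$ satisfies $\Phi_x(M)>\Psi^*-\varepsilon$. By compactness, finitely many matrices $M$ suffice for all $x$. Choose $t_2$ so small that $G\le\varepsilon$ at these matrices.

The pairs $(x,M)$ with $M\in\Omega\cap\mathcal D$ and

$$\Psi_{U(x)}(M)-t_2\sum_j1/g_j(M)\ge\Psi^*+\varepsilon$$

form a compact set. None of them has $M\in S$, so $\sum h_i^2$ is bounded away from zero on this set. For large $t_1$, we therefore have $\Psi_{U(x)}-G\le\Psi^*+\varepsilon$ throughout $\Omega\cap\mathcal D$, for every $x$.

By Lemma 2.2, $\Phi_x-G$ attains its maximum on the open set $\Omega\cap\mathcal D$. Choose a maximizer $M(x)$, definably in $(t_1,t_2,x)$. The maximum is at least $\Psi^*-2\varepsilon$, so

$$\|M(x)-A(x)\|_F^2\le6\varepsilon .$$

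The gradient vanishes at the maximizer, which gives

$$Y(x):=\nabla G(M(x))=U(x)\phi'(A_1)U(x)^T-\phi'(M(x))-(M(x)-A(x)). \tag{3.8}$$

Lemma 2.3, applied to $M-A$, provides points $x_\varepsilon$ at which $M-A$ and its first two derivatives tend to zero as $\varepsilon\to0$. Pass to a sequence with $x_\varepsilon\to\bar x$. By (3.8), the derivatives of order at most two of $(M,Y)$ at $x_\varepsilon$ converge to those of

$$U\mapsto(U\Lambda U^T,\;UY^*U^T) \tag{3.9}$$

at $U(\bar x)$. Both this convergence and the identity (2.6) hold in any smooth chart. We use the chart $\alpha\mapsto U(\bar x)e^\alpha$, with $\alpha$ skew-symmetric. It follows that the left side of (2.6), formed for the map (3.9) at $\alpha=0$, has border rank at most $C_1s$, with $C_1$ absolute. Call this form $T$.

*Step 3: computing $T$.* Conjugation by $U(\bar x)$ preserves inner products and can be omitted. Let $I,J,K$ be disjoint index sets. Take skew-symmetric matrices $\alpha,\beta,\zeta$ supported on the blocks $I\times J$, $J\times K$, $I\times K$, respectively, and on the transposed blocks.

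Let $E=\operatorname{diag}(E_1,\dots,E_m)$. The first derivative of $\alpha\mapsto e^\alpha Ee^{-\alpha}$ in the direction $\zeta$ is the commutator $[\zeta,E]$. The second derivative in the directions $\alpha,\beta$ is $\frac12([\alpha,[\beta,E]]+[\beta,[\alpha,E]])$. Both are symmetric and supported on $I\times K$ and its transpose. Their $(i,k)$ entries are

$$\zeta_{ik}(E_k-E_i)\qquad\text{and}\qquad\frac12\sum_{j\in J}\alpha_{ij}\beta_{jk}(E_i-2E_j+E_k).$$

Substitute these into (2.6) with $E=\Lambda$ and $E=Y^*$. Writing $\boldsymbol v_i=(1,\mu_i,z_i)^T$, we obtain

$$T(\alpha,\beta,\zeta)=2\sum_{i\in I,\,j\in J,\,k\in K}\alpha_{ij}\beta_{jk}\zeta_{ik}\det(\boldsymbol v_i,\boldsymbol v_j,\boldsymbol v_k). \tag{3.10}$$

Let $r=\lfloor(C_1s)^{1/\omega}\rfloor+1$. Suppose that there are $3r$ disjoint triples of indices, each giving three non-collinear points $(\mu_i,z_i)$. Form each of $I,J,K$ from $r$ of these triples. Let $[i]\in\{1,\dots,r\}$ number the triple containing $i$ within its set.

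The vectors $\boldsymbol v_i$ of any one triple form a basis of $\mathbb R^3$. Hence there are weights $w_i$ such that the sum of $w_i\boldsymbol v_i$ over a triple is the first, second or third unit vector, according as the triple belongs to $I$, $J$ or $K$. For $r\times r$ matrices $P,Q,R$, substitute

$$\alpha_{ij}=w_iP_{[i][j]},\qquad\beta_{jk}=w_jQ_{[j][k]},\qquad\zeta_{ik}=w_kR_{[i][k]} .$$

By multilinearity of the determinant, (3.10) becomes $2\operatorname{Tr}(PQR^T)$. Now (2.3) gives $r^\omega\le C_1s$, a contradiction.

Remove non-collinear triples one at a time. The process stops after fewer than $3r$ removals. Thus all but at most $9r$ of the points lie on one line. Call their indices *good*.

*Step 4: distance to $A_1$.* Put $e_i=\mu_i-\nu_i$. Since $\phi'$ is strictly increasing, $e_i$ and $-z_i$ have the same sign. If the line is not vertical, then $z_i$ is monotone along the good indices. If it is vertical, then $e_i$ is monotone along them. In both cases $e_i$ changes sign at most once along the good indices.

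The matrices $\Lambda$ and $A_1$ have equal traces and Frobenius norms. For every index $l$, this gives

$$\sum_ie_i(\nu_i-\nu_l)=-\tfrac12\|\boldsymbol e\|^2,\qquad\sum_ie_i(\mu_i-\mu_l)=\tfrac12\|\boldsymbol e\|^2 . \tag{3.11}$$

Choose $l$ at the sign change, or at an end if there is none. If the signs pass from negative to positive, all good terms of the first sum are nonnegative. If they pass from positive to negative, all good terms of the second sum are nonpositive. Every remaining term has modulus at most $(b-a)^2$. Therefore

$$\|\Lambda-A_1\|_F^2=\|\boldsymbol e\|^2\le18r(b-a)^2 .$$

Any $A'\in S^*$ sufficiently close to $\Lambda$ now satisfies (3.7). $\square$

If $f$ is a polynomial of degree at most two, then $\operatorname{Tr}f(A)$ costs $\mathcal O(m^2)$ operations. Every other continuous function falls under the next result.

**Corollary 3.2.** *Let $f$ be continuous on $[a,b]$ and not a polynomial of degree at most two. There are $\varepsilon,c>0$ such that, for $m\ge8$, every invariant deterministic algorithm with $|F(A)-\operatorname{Tr}f(A)|\le\varepsilon m$ on $\mathcal D$ has cost at least $cm^\omega$.*

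*Proof.* Some third difference of $f$ inside $(a,b)$ is nonzero, say

$$\Delta=|f(t)-3f(t+h)+3f(t+2h)-f(t+3h)|>0 .$$

Form the spectra of $A_0$ and $A_1$ from $\lfloor m/4\rfloor$ copies of $(t,t+2h,t+2h,t+2h)$ and of $(t+h,t+h,t+h,t+3h)$, respectively. Fill the remaining places with $t$. The traces and Frobenius norms agree, while the values of $\operatorname{Tr}f$ differ by $\lfloor m/4\rfloor\Delta$.

Take $\varepsilon=\Delta/20$. By the Hoffman–Wielandt inequality and uniform continuity, there is $c'>0$ such that $\|A'-A_1\|_F^2\le c'm$ implies $|\operatorname{Tr}f(A')-\operatorname{Tr}f(A_1)|\le\varepsilon m$. If the cost is below $cm^\omega$ with $c$ small, Theorem 3.1 provides such an $A'$ with $F(A')=F(A_0)$. Then $\lfloor m/4\rfloor\Delta\le3\varepsilon m$, which is false. $\square$

**Remark 3.3.** Theorem 3.1 applies to every input, not only to a worst one. Fix $0<a<b$. Suppose that an invariant lower bound $F(A)\le\operatorname{Tr}A^{-1}$ on $\mathcal D$ has cost $o(m^\omega)$. Then

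$$F(A_0)\le\operatorname{Tr}A_1^{-1}+o(m)$$

for every $A_1\in\mathcal D$ with the trace and Frobenius norm of $A_0$. The corresponding statement holds for upper bounds. Up to $o(m)$, such a bound never improves on the best one obtainable from the data used in [1].

## 4. Estimates without invariance.

In our model, invariance cannot simply be deleted from Corollary 3.2. With $\mathcal O(m^2\log m)$ comparisons, a tree can locate $A$ to any fixed accuracy and then read the answer from an exponentially large table. We now show that no shortcut exists when the spectrum has two sufficiently tight clusters.

Let $k,r\ge1$, $k+2r<m$, $0<\varepsilon<1$ and $0<\sigma<1/4$. Denote by $\mathcal N_\sigma$ the compact set of matrices in $\mathbb S_m$ with the following spectrum:

- $k$ eigenvalues lie in $[1-\sigma,1+\sigma]$;
- the other $m-k$ have modulus at most $(1+\varepsilon)\sigma$, and at most $2r$ of them have modulus less than $(1-\varepsilon)\sigma$.

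**Theorem 4.1.** *There are an absolute constant $c>0$ and a number $\sigma_0=\sigma_0(m,\varepsilon)>0$ with the following property. If $\sigma<\sigma_0$, then every deterministic algorithm that accepts all orthogonal projectors of rank $k$ and rejects all matrices in $\mathcal N_\sigma$ has cost at least $c\,\underline R(r,k,r)$. The algorithm may depend on $\sigma$, and its behaviour on other inputs is arbitrary.*

*Proof.* Suppose that such algorithms, of cost at most $s$, exist for a sequence $\sigma\to0$. It suffices to prove $\underline R(r,k,r)=\mathcal O(s)$ with an absolute constant. At cost $\mathcal O(s)$, we regard each algorithm as acting on $M=A/\sigma$.

*Step 1: the penalty function.* Take a Cayley chart and put

$$L(x)=U(x)\operatorname{diag}(I_k,0)U(x)^T,\qquad Q(x)=I-L(x).$$

The number of leaves is bounded independently of $\sigma$. So there are an accepting leaf and a compact set $E\subset[0,1]^p$ such that $L(x)/\sigma$ reaches that leaf for all $x\in E$, and the measure of $E$ is bounded below independently of $\sigma$. After passing to a subsequence, the paths to these leaves differ only in their real constants. We treat the constants as parameters of a definable family.

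Choose $t_2$ so that $G(L(x)/\sigma)\le1$ on $E$. The set of $M\in\Omega$ with $\sigma M\in\mathcal N_\sigma$ and $t_2\sum1/g_j(M)\le m+2$ is compact and disjoint from $S$. We can therefore choose $t_1$ so that

$$G(M)>m+1\qquad\text{whenever }M\in\Omega\text{ and }\sigma M\in\mathcal N_\sigma. \tag{4.12}$$

*Step 2: a maximization problem.* Let $\psi(t)=t^2-\tau t^2/(1-t^2)$ on $(-1,1)$. Take $\tau>0$ so small that $\psi''\ge1$ for $|t|\le1-\varepsilon/2$. Write $Z=M-L(x)/\sigma$. On the set where the spectrum of $QZQ$ lies in $(-1,1)$, define

$$\Phi_x(M)=\operatorname{Tr}\psi(QZQ)-\frac{4(m+1)}{\varepsilon^2}\|Z-QZQ\|_F^2 .$$

The function $\Phi_x-G$ attains its maximum whenever its domain is nonempty. This happens on a relatively open set of $x$ containing $E$. Choose a maximizer $M(x)$ definably in $x$ and all parameters, and put $Y(x)=\nabla G(M(x))$. At the maximizer,

$$Y=\nabla\Phi_x,\qquad N:=\nabla^2G\succeq H:=\nabla^2\Phi_x . \tag{4.13}$$

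For $x\in E$, the maximum is at least $-1$, as the choice $Z=0$ shows. Since $\psi\le1$ and $G\ge0$, it follows that

$$G(M)\le m+1,\qquad\|Z-QZQ\|_F\le\varepsilon/2,\qquad\operatorname{Tr}\psi(QZQ)\ge-1 .$$

The last inequality keeps the spectrum of $QZQ$ away from $\pm1$. Hence $Z$, $Y$ and $H$ are bounded on $E$, independently of $\sigma$. By Lemma 2.3, with $(Z,Y)$ extended by zero where undefined, there is $x_\sigma\in E$ at which the first two derivatives of $Z$ and $Y$ are bounded as well. From now on, everything is evaluated at $x_\sigma$.

By Weyl's inequality, the eigenvalues of $\sigma M$ are within $\varepsilon\sigma/2$ of those of $L+\sigma QZQ$. On the other hand, (4.12) shows that $\sigma M\notin\mathcal N_\sigma$. Therefore the restriction of $QZQ$ to the range of $Q$ has more than $2r$ eigenvalues of modulus at most $1-\varepsilon/2$.

Let the columns of $U_1,U_2\in\mathbb R^{m\times r}$ be $2r$ orthonormal eigenvectors for these eigenvalues. Let the columns of $U_0\in\mathbb R^{m\times k}$ be an orthonormal basis of the range of $L$. For $W\in\mathbb R^{r\times r}$, put

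$$\xi(W)=U_1WU_2^T+U_2W^TU_1^T .$$

In an eigenbasis, the Hessian of $\operatorname{Tr}\psi$ multiplies entries by divided differences of $\psi'$. The choice of $\psi$ thus gives

$$\langle\xi(W),H\xi(W)\rangle\ge\|\xi(W)\|_F^2 . \tag{4.14}$$

*Step 3: the limit.* Let $\Pi$ be the orthogonal projector on $\mathbb S_m\times\mathbb S_m$ whose kernel is the graph of $N$. By (2.5), $\Pi(DM,DY)=0$, and $\Pi(D^2M,D^2Y)$ has rank $\mathcal O(s)$. By (4.13),

$$\langle\xi,\eta\rangle\ge\langle\xi,H\xi\rangle\qquad\text{for }(\xi,\eta)\in\ker\Pi . \tag{4.15}$$

Pass to a subsequence along which $x_\sigma,\Pi,H,U_0,U_1,U_2$ converge, and use the same symbols for the limits. Relations (4.14) and (4.15) persist. Since $M=L/\sigma+Z$, we have

$$\sigma(DM,DY)\to(DL,0),\qquad\sigma(D^2M,D^2Y)\to(D^2L,0).$$

Consequently, $\Pi(D^2L,0)$ has border rank $\mathcal O(s)$. Moreover, $\Pi(\xi,0)=0$ for every $\xi$ in the range of $DL$, that is, whenever $L\xi L=Q\xi Q=0$.

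For $P\in\mathbb R^{r\times k}$ and $P'\in\mathbb R^{k\times r}$, choose directions $u$ and $v$, linear in $P$ and $P'$, such that

$$L_u:=DL[u]=U_1PU_0^T+U_0P^TU_1^T,\qquad L_v:=DL[v]=U_0P'U_2^T+U_2P'^TU_0^T .$$

Then $L_uL_v+L_vL_u=\xi(PP')$. Differentiating $L^2=L$ twice gives

$$Q\,D^2L[u,v]\,Q=\xi(PP'),\qquad L\,D^2L[u,v]\,L=0 .$$

Hence the bilinear map $(P,P')\mapsto\Pi(\xi(PP'),0)$ has border rank $\mathcal O(s)$.

Finally, the linear map $W\mapsto\Pi(\xi(W),0)$ is injective. Indeed, if $(\xi(W),0)\in\ker\Pi$, then (4.15) and (4.14) give $0\ge\|\xi(W)\|_F^2$. Composing with a left inverse yields $\underline R(r,k,r)=\mathcal O(s)$. $\square$

## 5. Linear regression model with intercept.

We scale the design so that the intercept column has unit length.

**Definition 5.1.** For $0<\delta\le1/9$, let $\mathcal C_k(\delta)$ consist of the designs $X=[\mathbf 1/\sqrt n,\ X_c]$ with the following properties.

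- The $d$ columns of $X_c$ are centered, and their pairwise correlations are at least $1-\delta$.
- Apart from the largest, each singular value of $X_c$ is at most $\delta$ or within $\delta$ of $1$. At most $k$ are of the second kind.

An algorithm is *invariant* if it gives the same output on any two admissible inputs $(X,\boldsymbol y)$ and $(UXW^T,U\boldsymbol y)$ with $U,W$ orthogonal.

The class $\mathcal C_0(\delta)$ has the eigenvalue structure studied in [15]: the intercept, one common factor, and a cluster of small eigenvalues. The class $\mathcal C_k(\delta)$ allows $k$ further factors of nearly equal strength.

Given $\lambda_0>0$, we consider two tasks, to be solved for all designs in the class and all $\boldsymbol y$.

- **Evaluation within a factor $K$:** return a number in $[V(\lambda_0)/K,\ KV(\lambda_0)]$.
- **Tuning:** return $\hat\lambda\ge\lambda_0$ with $V(\hat\lambda)\le1.1\inf_{\lambda\ge\lambda_0}V(\lambda)$.

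**Theorem 5.2.** *Fix $\gamma>1$ and $1<K<\gamma/(\gamma-1)$. There are $\theta,c>0$ such that the following statements hold for all large $d$, with $n=\lceil\gamma d\rceil$ and $\lambda_0=\theta\delta^2$. They apply to evaluation within a factor $K$ and, when $\gamma=2$, also to tuning.*

1. *For every $\delta\le1/9$, every invariant deterministic algorithm for $\mathcal C_0(\delta)$ has cost at least $cd^\omega$.*
2. *For $1\le k\le d$ and $\delta$ below a positive threshold depending on $d,\gamma,K$, every deterministic algorithm for $\mathcal C_k(\delta)$ has cost at least $c\,\underline R(d,k,d)$. For $k=d$, this is at least $cd^\omega$.*

*Proof.* Choose $h_0\in(0,0.1]$ with $(1-(1-h_0)/\gamma)^{-1}>K$. A small $\varepsilon>0$ will be fixed below. Put

$$m=d-2,\qquad\sigma=\varepsilon\delta/4,\qquad\lambda_0=\frac{\sigma^2h_0}{1-h_0}.$$

This defines $\theta$.

Let $\mathbf 1/\sqrt n,\boldsymbol u_1,\dots,\boldsymbol u_{d+1}$ be the first columns of a Householder matrix of order $n$. Let $W$ be a Householder matrix of order $d$ with first column $\mathbf 1/\sqrt d$. For $A\in\mathbb S_m$ with $\|A\|_2\le2$, set

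$$X_c=[\boldsymbol u_1,\dots,\boldsymbol u_d]\operatorname{diag}\big(\sqrt{8d/\delta},\ \sigma,\ A\big)W^T,\qquad\boldsymbol y=\boldsymbol u_2+\boldsymbol u_{d+1}. \tag{5.16}$$

Forming these data from $A$ costs $\mathcal O(nd)$. Each column of $X_c$ equals $\sqrt{8/\delta}\,\boldsymbol u_1$ plus an orthogonal vector of length at most $2$. All correlations are therefore at least $(8/\delta-4)/(8/\delta+4)\ge1-\delta$.

Call $A$ *empty* if all but $\varepsilon m$ of its singular values are at most $\varepsilon\sigma$. Call it *full* if all but $\varepsilon m$ of them lie in $[(1-\varepsilon)\sigma,(1+\varepsilon)\sigma]$.

Write $h=\lambda/(\lambda+\sigma^2)$, so that $\lambda\ge\lambda_0$ means $h\ge h_0$. If $s_i$ are the singular values of $X$, then

$$\lambda^2\boldsymbol y^TB^{-2}\boldsymbol y=1+h^2,\qquad\lambda\operatorname{Tr}B^{-1}=n-\sum_i\frac{s_i^2}{s_i^2+\lambda}.$$

Uniformly for $h\ge h_0$, this gives

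$$n^2V(\lambda)=\big(1+\mathcal O(\varepsilon+1/d)\big)\times\begin{cases}1+h^2,&A\text{ empty},\\[2pt] (1+h^2)\big(1-(1-h)/\gamma\big)^{-2},&A\text{ full}.\end{cases} \tag{5.17}$$

The implied constant depends only on $\gamma$ and $h_0$.

For small $\varepsilon$ and large $d$, the two cases differ at $\lambda_0$ by a factor greater than $K^2$. A fixed threshold on the output of an evaluation algorithm therefore separates empty matrices from full ones.

The same is true of tuning when $\gamma=2$. The first function in (5.17) is increasing, and for $h\ge0.4$ it is at least $1.16/1.01>1.14$ times its infimum. The second is $4(1+h^2)/(1+h)^2$. It decreases to $2$, and for $h\le0.4$ it exceeds $1.18$ times its infimum. For small $\varepsilon$ and large $d$, a correct output thus has $h<0.4$ if $A$ is empty and $h>0.4$ if $A$ is full. We fix $\varepsilon$ accordingly.

*Part 1.* If the spectrum of $A$ lies in $(-\delta,\delta)$, then the design (5.16) belongs to $\mathcal C_0(\delta)$. An orthogonal similarity of $A$ induces orthogonal transformations of $X$ that fix $\boldsymbol y$. So the output is an invariant function $F(A)$.

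Let $A_0$ have $\lfloor m/2\rfloor$ pairs of eigenvalues $\pm\sigma$. Let $A_1$ have $q=\lceil\varepsilon m/8\rceil$ pairs $\pm\sigma\sqrt{\lfloor m/2\rfloor/q}$, whose modulus is at most $2\sigma/\sqrt\varepsilon<\delta$. All other eigenvalues of both matrices are zero. Their traces and Frobenius norms agree, and $A_0$ is full.

Suppose that the cost is below $cd^\omega$, with $c$ sufficiently small. Theorem 3.1 gives $A'$ with

$$F(A')=F(A_0),\qquad\|A'-A_1\|_F^2\le\varepsilon^3\sigma^2m/2 .$$

By the Hoffman–Wielandt inequality, at most $2q+\varepsilon m/2\le\varepsilon m$ eigenvalues of $A'$ exceed $\varepsilon\sigma$ in modulus. Thus $A'$ is empty, a contradiction.

*Part 2.* Apply Theorem 4.1 with $r=\lfloor\varepsilon m/3\rfloor$ and with $k'=\min(k,r)$ in place of $k$. The projectors of rank $k'$ are empty, and the matrices in $\mathcal N_\sigma$ are full. Both give designs in $\mathcal C_k(\delta)$. Hence the cost is $\Omega(\underline R(r,k',r))$. Splitting a matrix product into blocks gives

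$$\underline R(d,k,d)\le\lceil d/r\rceil^3\,\underline R(r,k',r),$$

and $d/r$ is bounded. The last assertion follows from (2.3). $\square$

**Remark 5.3.** Every design satisfies $n-d-1\le\lambda\operatorname{Tr}B^{-1}\le n$. Given the numerator, these trivial bounds already determine $V$ within the factor $n/(n-d-1)$, which tends to $\gamma/(\gamma-1)$. The next section shows that the numerator can be approximated deterministically and invariantly at quadratic cost. So the threshold on $K$ in Theorem 5.2 is sharp if $\omega>2$.

## 6. Upper bounds for the GCV function.

The exact value $V(\lambda_0)$ is an invariant output. Fast matrix multiplication and inversion compute it at cost $d^{\omega+o(1)}$ [4]. Hence the exponent $\omega$ in Theorem 5.2 is optimal for evaluation.

It remains to check that randomization makes the same problems easy. We use the classical method of Golub and von Matt [11]. Draw $\boldsymbol g\sim\mathcal N(\mathbf 0,I_n)$. Apply $N$-point Gauss quadrature to $\boldsymbol y^TB^{-2}\boldsymbol y$ and $\boldsymbol g^TB^{-1}\boldsymbol g$, using $N$ Lanczos steps with $XX^T$ for each. Let $\tilde V(\lambda)$ be the first value divided by the square of the second.

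**Proposition 6.1.** *Fix $\gamma>1$ and $\theta,\varepsilon>0$, and let $n=\lceil\gamma d\rceil$. There is $N=N(\theta,\varepsilon)$ such that, for all $k$, all $\delta\le1/9$, all $X\in\mathcal C_k(\delta)$ and all $\boldsymbol y\ne\mathbf 0$,*

$$\sup_{\lambda\ge\theta\delta^2}\big|\tilde V(\lambda)/V(\lambda)-1\big|\le\varepsilon$$

*with probability $1-\mathcal O(1/d)$. In exact arithmetic, both tasks of Theorem 5.2 can therefore be solved with this probability at cost $\mathcal O(d^2)$, uniformly in $k$ and $\delta$.*

*Proof.* Let $\mu=\|X_c\|_2^2$. The spectrum of $XX^T$ lies in

$$[0,\delta^2]\cup[1-3\delta,1+3\delta]\cup\{\mu\}.$$

For an integer $q$, let $z$ range over $q$ copies of $\delta^2$, one copy of $\max(\mu,\delta^2)$, and $8(q+1)$ copies of $1$. Put

$$\pi(t)=\prod_z\frac{z-t}{z+\lambda},\qquad\ell(t)=1+2(t+\lambda)\sum_z\frac1{z+\lambda}.$$

On the first interval, $|\pi|\le(1+\theta)^{-q}$. On the second, each of the first $q+1$ factors has modulus at most $\delta^{-3}$, and each other factor at most $3\delta\le\delta^{1/2}$. So $|\pi|\le\delta^{q+1}$ there. The point $\mu$ is a root of $\pi$ unless it lies in the first interval.

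Also, $0\le\ell(t)\le1+18(q+1)(1+t/\lambda)$ for $t\ge0$. Given $\eta>0$, we can thus choose $q=q(\theta,\eta)$ so that $\pi^2\ell\le\eta$ on the spectrum, for all $\lambda\ge\theta\delta^2$.

The polynomial $1-\pi^2\ell$ has a double zero at $-\lambda$. For $f(t)=(t+\lambda)^{-j}$ with $j=1,2$, the function $P=(1-\pi^2\ell)f$ is therefore a polynomial of degree at most $18(q+1)$. It satisfies $P\le f$ on $[0,\infty)$, and $P\ge(1-\eta)f$ on the spectrum.

The Gauss rule with $N=9(q+1)+1$ nodes has positive weights and integrates $P$ exactly. It gives a lower bound for the integral of $f$, since the even derivatives of $f$ are positive [12]. Its relative error is consequently at most $\eta$. If the Lanczos process stops early, the rule is exact.

Next, $\lambda\boldsymbol g^TB^{-1}\boldsymbol g=\sum_iw_i(\lambda)\xi_i^2$, where the $\xi_i$ are independent standard normal variables and $1\ge w_1\ge\dots\ge w_n\ge0$. Summation by parts bounds its deviation from $\lambda\operatorname{Tr}B^{-1}$ by $\max_l|\sum_{i\le l}(\xi_i^2-1)|$, for all $\lambda$ at once. By Kolmogorov's inequality, this maximum exceeds $\eta(n-d-1)$ with probability at most

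$$\frac{2n}{\eta^2(n-d-1)^2}=\mathcal O(1/d).$$

Since $\lambda\operatorname{Tr}B^{-1}\ge n-d-1$, a small $\eta$ gives the stated accuracy.

Finally, $\tilde V$ is a ratio of two polynomials of bounded degree with nonnegative coefficients, and it has a positive limit at infinity. Mark $\lambda_0$ and the boundedly many points where two terms of one of these polynomials are equal. On a logarithmic scale, $\tilde V$ has bounded slope. On each interval far enough from the marked points, it is within any prescribed factor of a monomial. A grid of bounded size around the marked points therefore contains a near-minimizer. $\square$

## 7. Conclusions.

We have studied the arithmetic cost of replacing random sampling by a deterministic estimate in the GCV function.

- Below the cost of matrix multiplication, an invariant deterministic algorithm determines only the mean and variance of a bounded limiting eigenvalue distribution. This covers the trace of the inverse, the log-determinant and every other continuous non-quadratic spectral sum, even for well-conditioned matrices.
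- For the highly correlated designs $\mathcal C_0(\delta)$, invariant deterministic evaluation as in Theorem 5.2 is possible at cost $d^{2+o(1)}$ if and only if $\omega=2$. A single random vector reduces the cost to $\mathcal O(d^2)$.
- With order $d$ further factors and sufficiently small $\delta$, the same equivalence holds for all deterministic algorithms.
- The results concern exact real arithmetic. Theorem 3.1 requires exact invariance of the output, and the threshold in Theorem 4.1 depends on the dimension and is not explicit. We prove no lower bound for non-invariant algorithms in fixed precision.
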